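# Solvable Moreau-Yosida $f$-divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite metric space, an $f$-divergence is an explicit sum and the Wasserstein-$1$ metric is the value of a linear program. We ask when their combination, the Moreau-Yosida $f$-divergence of order $\alpha$, has a closed form, allowing case distinctions, radicals, exponentials, logarithms and indefinite integrals. We answer this for all orders and all analytic generators $\phi$ with $\phi''>0$. For $\alpha=1$, a closed form exists exactly when $(\phi')^{-1}$ is a polynomial in $x$, or a Laurent polynomial in $e^{bx}$, of degree at most four as a rational function. For $\alpha\neq1$, it exists exactly when the divergence is $\chi^2$ and $\alpha$ is one of fourteen explicit values. The first condition also decides whether the tight convex conjugate has a closed form, even for one fixed reference measure with at least thirteen atoms. This gives a complete list of formulas of Donsker-Varadhan type for such generators, and rules them out for six divergences in common use.

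## 1 Introduction

An $f$-divergence $D_\phi$ compares probability measures through their likelihood ratio, while the Wasserstein-$1$ metric $W_1$ uses the geometry of the sample space. Terjék (2021) combined them into the Moreau-Yosida $f$-divergence
$$D_{\phi,\lambda,\alpha}(\mu\Vert\nu)=\min_{\xi\in P(X)}\{D_\phi(\xi\Vert\nu)+\lambda W_1(\mu,\xi)^\alpha\},\tag{1}$$
and trained generative models with its dual representation. The dual contains the tight convex conjugate $D_\phi^*$. For the Kullback-Leibler divergence this is the log-sum-exp term of the Donsker-Varadhan formula. For most other divergences that paper found no closed form and used Newton's method.

On a finite space, both ingredients of (1) can be evaluated exactly. We ask for which pairs $(\phi,\alpha)$ this remains true of (1) itself, and whether the missing formulas for $D_\phi^*$ exist.

Since $\phi$ is an arbitrary analytic function, there is at first no polynomial to which Galois theory could be applied. We use the fact that the optimality equations are linear in the masses. This leads to the inviscid Burgers equation, and we show that its closed-form solutions are algebraic. On a minibatch the masses are fixed, so a second argument is needed. There we pass to another solution of the same differential equations, near which many roots collide.

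The paper contributes

- a classification of the Moreau-Yosida $f$-divergences with a closed form, for all orders $0<\alpha\le\infty$,
- a classification of the tight conjugates with a closed form, including explicit formulas beyond the known ones, and
- a lower bound, linear in the minibatch size, on the degree of the equations that an exact formula would have to solve for six standard divergences.

## 2 Preliminaries

### 2.1 $f$-divergences

Throughout, $\phi$ is real analytic on $(0,\infty)$ with $\phi''>0$ and $\phi(1)=\phi'(1)=0$. The values $\phi(0)$ and $\phi'(\infty)$ are limits. We write $\psi=(\phi')^{-1}:J\to(0,\infty)$, where $J=\phi'((0,\infty))$. Its extension $\psi_+$ by zero to the left of $J$ is the derivative of $\phi_+^*(x)=\sup_{r\ge0}\{rx-\phi(r)\}$.

The space $X$ has $n$ points, $P(X)$ is the probability simplex, and $\mu,\nu\in P(X)$ are strictly positive. Then $D_\phi(\xi\Vert\nu)=\sum_i\nu_i\phi(\xi_i/\nu_i)$, and the tight conjugate is
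$$D_\phi^*(f\Vert\nu)=\gamma+\sum_i\nu_i\phi_+^*(f_i-\gamma),\quad\text{where}\quad\sum_i\nu_i\psi_+(f_i-\gamma)=1.\tag{2}$$
Its derivative in $f_i$ is $\nu_i\psi_+(f_i-\gamma)$.

### 2.2 Moreau-Yosida approximation

We regard (1) as a function of the *data* $(\mu,\nu,d)$, where $d$ is a metric with strict triangle inequalities. The data form an open subset of a Euclidean space. Order $\alpha=\infty$ means the minimum of $D_\phi(\xi\Vert\nu)$ subject to $W_1(\mu,\xi)\le\beta$, where we put $\beta=1/\lambda$. Rescaling $d$ has the same effect as changing $\lambda$.

### 2.3 Closed forms

We use Liouville's notion of solvability by quadratures (Khovanskii, 2014). Let $K_0$ be a field with commuting derivations $\partial_i$. A *tower* over $K_0$ is a finite chain of extensions $K\subset K(\theta)$, in each of which either all $\partial_i\theta$ lie in $K$ or all $\partial_i\theta/\theta$ lie in $K$. In a *$k$-tower*, a step may also be algebraic of degree less than $k$. By default the fields consist of complex meromorphic germs, and $K_0$ is the field of rational functions.

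A function has a *closed form* if, at a dense set of points, it is analytic and its germ lies in a tower. This covers arithmetic, radicals, powers, exponentials, logarithms and antiderivatives such as the error function. The tower may vary with the point, so sorting and other case distinctions are free.

A tower contains the derivatives of its elements. After an arbitrarily small move of the base point, the finitely many germs and denominators describing it are holomorphic and nonvanishing. It then restricts to a tower on any affine subspace through that point. We make such moves without comment.

## 3 Closed forms of Moreau-Yosida $f$-divergences

Call $\phi$ *quartic* if, on $J$,
$$\psi(x)=Q(x)\qquad\text{or}\qquad\psi(x)=e^{-jbx}Q(e^{bx})\tag{3}$$
for a real polynomial $Q$ of degree at most four, some $b>0$ and some $j\in\{0,\dots,4\}$. Examples are the Kullback-Leibler divergence, with $\psi=e^x$, and the $\chi^2$ divergence, with $\psi=1+x/2$. All propositions are proved in Appendix 7.2.

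**Proposition 1.** *Let $n\ge11$ and $\lambda>0$. Then $D_{\phi,\lambda,1}$ has a closed form if and only if $\phi$ is quartic.*

To see where (3) comes from, consider order $1$ with index $L$. An optimal plan from $\mu$ to the minimizer $\xi$ splits $X$ into clusters $c$ that exchange no mass. On each cluster the optimal critic is $f_i=Lh_i-\gamma_c$, where $h_i$ is a signed sum of distances and
$$\sum_{i\in c}\nu_i\psi_+(Lh_i-\gamma_c)=\mu(c).\tag{4}$$
Under (3) this equation can be solved by radicals. Proposition 1 says that no other generator admits a solution, even with transcendental operations.

For other orders, $L$ becomes an unknown shared by all clusters. It satisfies
$$W_1(\mu,\xi)=\kappa L^p,\qquad p=\frac1{\alpha-1},\quad\kappa=(\alpha\lambda)^{-p},\tag{5}$$
with $p=0$ and $\kappa=\beta$ when $\alpha=\infty$. Very few closed forms survive this coupling.

**Proposition 2.** *Let $n\ge11$, $\lambda>0$ and $\alpha\in(0,\infty]\setminus\{1\}$. Then $D_{\phi,\lambda,\alpha}$ has a closed form if and only if $\phi(r)$ is a multiple of $(r-1)^2$ and*
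$$\alpha\in\Big\{\tfrac12,\tfrac23,\tfrac54,\tfrac43,\tfrac32,\tfrac53,\tfrac74,2,\tfrac73,\tfrac52,3,4,5,\infty\Big\}.\tag{6}$$

In both propositions the positive direction holds for every $n$ and needs finitely many formulas. In particular, the Moreau-Yosida Kullback-Leibler divergence has a closed form at order $1$ and at no other order.

**Corollary 1.** *If $\phi'(\infty)<\infty$, or $\phi(0)=\infty$, or $D_\phi$ is symmetric, then $\phi$ is not quartic. Hence for $n\ge11$ the reverse Kullback-Leibler, reverse $\chi^2$, squared Hellinger, Jensen-Shannon, Jeffreys and triangular discrimination divergences have no closed-form Moreau-Yosida approximation of any order.*

*Proof.* Under (3), $\psi$ is entire and unbounded on $J$, so $\phi'(\infty)=\sup J=\infty$. Also $\phi(0)=\int_{\inf J}^0\psi$ is finite, because $\psi$ decays exponentially if $\inf J=-\infty$. A symmetric divergence has $\phi(0)=\phi'(\infty)$. The Jeffreys divergence is symmetric, and the other five have $\phi'(\infty)<\infty$. ∎

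## 4 Closed forms of the tight conjugate

During training, $\nu$ is uniform on a minibatch and only $f$ varies. A formula could then exploit the particular weights and batch size. The next result shows that this adds no new generators.

**Proposition 3.** *Fix any $\nu$ with $n\ge13$ atoms. Then $f\mapsto D_\phi^*(f\Vert\nu)$ has a closed form if and only if $\phi$ is quartic.*

The exponential family in (3) gives formulas that need neither sorting nor iteration. For example, $\psi(x)=(e^x+e^{2x})/2$ corresponds to
$$\phi(r)=r\log s-\frac r2-\frac s4+\frac34,\qquad s=\frac{\sqrt{1+8r}-1}2.$$
With $m_k=\int e^{kf}d\nu$, the equation in (2) reads $m_1e^{-\gamma}+m_2e^{-2\gamma}=2$. Therefore
$$D_\phi^*(f\Vert\nu)=\log Z+\frac{m_1}{4Z}-\frac14,\qquad Z=\frac{m_1+\sqrt{m_1^2+8m_2}}4.$$

For most generators, the obstruction grows with the batch size.

**Proposition 4.** *Let $k\ge5$, let $\psi',\dots,\psi^{(k+1)}$ be linearly independent, and fix $\nu$ with $n\ge2k+2$ atoms. Then $D_\phi^*(\cdot\Vert\nu)$ has no closed form even if $k$-towers are allowed.*

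A linear dependence would make $\psi$ an exponential polynomial, hence entire. This is impossible if $\phi'(\infty)<\infty$. For the Jeffreys divergence, $(1+\psi)\psi'=\psi^2$, so an entire $\psi$ would omit $0$ and $-1$, contradicting Picard's theorem. Proposition 4 therefore applies to all six divergences named in Corollary 1. With $64$ samples per measure, as in the experiments of Terjék (2021), an exact solver for all polynomial equations of degree at most $30$ would still not yield a formula.

## 5 Related work

Order $1$ was studied by Farnia & Tse (2018), Dupuis & Mao (2022) and Birrell et al. (2022a), and general orders by Terjék (2021). The tight conjugate appears in Ruderman et al. (2012) and Agrawal & Horel (2021). It is also the optimized certainty equivalent of Ben-Tal & Teboulle (2007), who evaluate exponential, quadratic and piecewise linear examples. Birrell et al. (2022b) obtain other explicit objectives by optimizing over transformations of the critic.

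Martins & Astudillo (2016) and Peters et al. (2019) solve (2) exactly when $\psi$ is an affine function or the square of one. These are instances of the polynomial family in (3), and the latter paper suggests that exact algorithms may not exist for general exponents. Roulet et al. (2025) give closed forms on two points and use bisection otherwise. We know of no earlier classification of the generators, or of the orders.

Galois-theoretic obstructions in optimization appear in Bajaj (1988), and Sturmfels et al. (2024) study algebraic degrees in entropic transport. Rosenlicht (1969) proved that certain transcendental equations cannot be solved by quadratures, which Bronstein et al. (2008) applied to the Lambert function. Lemma 1 below is a version of a classical fact, and the use of monodromy against quadratures follows Khovanskii (2014). Our setting differs in that the function defining the equation is itself unknown.

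## 6 Conclusions

We determined which Moreau-Yosida $f$-divergences and tight conjugates have closed forms, among analytic generators with $\phi''>0$. The thresholds $11$ and $13$ are not claimed to be optimal. Some threshold is needed, since for the reverse Kullback-Leibler divergence the equation in (2) has degree $n$. The results do not cover nonsmooth generators such as total variation, or formulas with further primitives such as the Lambert function. They concern exact evaluation and place no limit on numerical approximation.

## References

Agrawal, R. and Horel, T. Optimal bounds between $f$-divergences and integral probability metrics. *JMLR*, 22, 2021.

Arbarello, E., Cornalba, M., Griffiths, P. and Harris, J. *Geometry of Algebraic Curves I*. Springer, 1985.

Ax, J. On Schanuel's conjectures. *Ann. of Math.*, 93, 1971.

Bajaj, C. The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.*, 3, 1988.

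Ben-Tal, A. and Teboulle, M. An old-new concept of convex risk measures: the optimized certainty equivalent. *Math. Finance*, 17, 2007.

Birrell, J., Dupuis, P., Katsoulakis, M., Pantazis, Y. and Rey-Bellet, L. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. *JMLR*, 23, 2022a.

Birrell, J., Katsoulakis, M. and Pantazis, Y. Optimizing variational representations of divergences and accelerating their statistical estimation. *IEEE Trans. Inf. Theory*, 68, 2022b.

Bochner, S. and Martin, W. T. *Several Complex Variables*. Princeton, 1948.

Bronstein, M., Corless, R., Davenport, J. and Jeffrey, D. Algebraic properties of the Lambert W function from a result of Rosenlicht and of Liouville. *Integral Transforms Spec. Funct.*, 19, 2008.

Dupuis, P. and Mao, Y. Formulation and properties of a divergence used to compare probability measures without absolute continuity. *ESAIM: COCV*, 28, 2022.

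Farnia, F. and Tse, D. A convex duality framework for GANs. *NeurIPS*, 2018.

Khovanskii, A. *Topological Galois Theory*. Springer, 2014.

Kolchin, E. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.

Martins, A. and Astudillo, R. From softmax to sparsemax. *ICML*, 2016.

Peters, B., Niculae, V. and Martins, A. Sparse sequence-to-sequence models. *ACL*, 2019.

Rosenlicht, M. On the explicit solvability of certain transcendental equations. *Publ. Math. IHÉS*, 36, 1969.

Roulet, V., Liu, T., Vieillard, N., Sander, M. and Blondel, M. Loss functions and operators generated by $f$-divergences. *ICML*, 2025.

Ruderman, A., Reid, M., García-García, D. and Petterson, J. Tighter variational representations of $f$-divergences via restriction to probability measures. *ICML*, 2012.

Sturmfels, B., Telen, S., Vialard, F.-X. and von Renesse, M. Toric geometry of entropic regularization. *J. Symbolic Comput.*, 120, 2024.

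Terjék, D. Moreau-Yosida $f$-divergences. *ICML*, 2021. arXiv:2102.13416.

## 7 Appendix

### 7.1 Background

The following results are used without proof.

**Theorem** (optimality; Terjék, 2021, Propositions 2 and 5, with weak duality). *A measure $\xi\in P(X)$ minimizes $D_\phi(\cdot\Vert\nu)+LW_1(\mu,\cdot)$ if and only if some $L$-Lipschitz $f$ satisfies $\xi_i=\nu_i\psi_+(f_i)$ and $\langle\mu-\xi,f\rangle=LW_1(\mu,\xi)$. The minimum is then $\langle\mu,f\rangle-\sum_i\nu_i\phi_+^*(f_i)$.*

This minimizer is unique, as $\phi$ is strictly convex.

**Theorem** (uniform position; Arbarello et al., 1985, Chapter III). *The $e$ points of the generic hyperplane section of an irreducible complex projective curve of degree $e$ have the full symmetric group $\mathfrak S_e$ as Galois group.*

**Theorem** (separate algebraicity; Bochner & Martin, 1948, Chapter IX). *A holomorphic function on a bidisc that is algebraic in each variable, for every value of the other, is algebraic.*

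**Theorem** (Ax, 1971). *Let $z_1,\dots,z_m$ be holomorphic germs, linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb C(z_1,e^{z_1},\dots,z_m,e^{z_m})$ is at least $m$ plus the rank of their Jacobian.*

We also use two facts about differential fields of characteristic zero (Kolchin, 1973). Such a field is linearly disjoint, over its own constants, from the constants of any differential extension. Any two differential extensions of it embed in a common one, obtained from their tensor product modulo a minimal prime.

Let $V$ be a finite-dimensional space of holomorphic functions of one variable $t$, with $\dim V\ge2$. A basis maps $t$ into projective space. The Zariski closure of the image is irreducible, and its function field is generated by the ratios $v/w$ of elements of $V$. Let $\deg V$ be its degree if it is a curve, and $\infty$ otherwise. Classically, $\dim V\le\deg V+1$.

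By generic projection to a plane, $\deg V\le4$ holds if and only if every three elements of $V$ satisfy a nontrivial homogeneous quartic equation. This property therefore passes to subspaces and to limits of spanning families. The dimension bound also gives the following principle.

$(*)$ If a function $v_0\neq0$ and any five members of a family span a space of degree at most $4$, then so do $v_0$ and the whole family.

Indeed, those six functions are always dependent, so $v_0$ and at most four members span everything.

### 7.2 Proofs

#### 7.2.1 Equations that are linear in their parameters

**Lemma 1.** *Let $K$ be a differential field with constants $\mathbb C$, and let a polynomial of degree $k\ge5$ have Galois group $\mathfrak S_k$ over $K$. Then no $k$-tower over $K$ contains a root, even if the tower has new constants.*

*Proof.* Let $C$ be the constants of an algebraic closure of the top field, and adjoin $C$ to every field of the tower. The splitting field over $K$ has constants $\mathbb C$. By linear disjointness, the Galois group over $KC$ is still $\mathfrak S_k$.

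We show that the group contains the alternating group $\mathfrak A_k$ after each step. A transcendental step does not change it. Suppose $\theta$ is algebraic and all $\partial_i\theta$, or all $\partial_i\theta/\theta$, lie in the previous field. Then its conjugates are of the form $\theta+c$, or $c\theta$, with $c\in C$. The step is abelian, and $\mathfrak A_k$ is perfect. Finally, a step of degree less than $k$ passes to a subgroup of index less than $k$, and $\mathfrak A_k$ has no proper subgroup of such index. Hence the polynomial stays irreducible. ∎

**Lemma 2.** *Let $A\subset V$ be an affine subspace spanning $V$. Let $M$ be the germ of a holomorphic submersion into $A$, with coordinates in a differential field of germs $K_0$ that contains the rational functions. Let $\gamma$ be a nonconstant germ giving a simple zero of $t\mapsto M(t)$. Suppose all ratios $v(\gamma)/w(\gamma)$ with $v,w\in V\setminus\{0\}$ lie in a tower over $K_0$. Then either they are all algebraic over $K_0$, or $\deg V<\infty$.*

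*Proof.* Suppose some ratio is transcendental over $K_0$, and let $V_0$ be the direction of $A$. By $M(\gamma)=0$, every $v(\gamma)$ is a $K_0$-linear combination of values at $\gamma$ of elements of $V_0$. So some $y=v(\gamma)/w(\gamma)$ with $v,w\in V_0$ is transcendental over $K_0$.

Complete affine coordinates of $M$, using some of the original variables, to local coordinates $s=(s_1,s_2,s')$ with
$$M=M_0(s')+s_1v+s_2w.$$
The derivations $\partial_1,\partial_2$ in $s_1,s_2$ are $K_0$-linear combinations of the original ones. Implicit differentiation gives $\partial_1\gamma=y\,\partial_2\gamma$, and hence the Burgers equation
$$\partial_1y=y\,\partial_2y.$$

Let $K\subset K(\theta)$ be the step at which $y$ becomes algebraic. Both $y$ and $\theta$ are transcendental over $K$. Their relations are generated by one irreducible $R\in K[Y,T]$, and $R_Y,R_T$ are nonzero at $(y,\theta)$. Let $\Theta(s,Y)$ be the holomorphic solution of $R(Y,\Theta)=0$ with $\Theta(s,y(s))=\theta(s)$. According to the type of the step, put
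$$H=\Theta-\theta\qquad\text{or}\qquad H=\Theta/\theta-1.$$

The function $H$ vanishes on the graph $Y=y(s)$. By the Burgers equation, $\mathcal X=\partial_1-Y\partial_2$ is tangent to this graph, so $\mathcal XH$ vanishes there too. Now $\mathcal XH$ in the first case, and $\theta\,\mathcal XH$ in the second, has the form $N(Y,\Theta)/R_T(Y,\Theta)$ with $N\in K[Y,T]$. Thus $N(y,\theta)=0$, so $R$ divides $N$, and $\mathcal XH=0$ identically.

For fixed $s'$ it follows that $H=G(Y,s_1Y+s_2)$ for a holomorphic $G$, which is nonconstant because $R_Y\ne0$. For fixed $s$, the function $H$ is algebraic in $Y$. So $G$ is algebraic along an open set of lines. Use two distinct slopes as coordinate directions. Separate algebraicity shows that $G$ is algebraic, so its zero set lies in an algebraic curve.

That zero set contains $(y,s_1y+s_2)=(v/w,-M_0(s')/w)(\gamma)$, and $\gamma$ varies with $s_2$. Hence $M_0(s')/w$ is algebraic over $\mathbb C(v/w)$ for every nearby $s'$. The functions $M_0(s')$, $v$ and $w$ span $V$, so $\deg V<\infty$. ∎

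**Lemma 3.** *Let $v_0,\dots,v_k$ span $V$, and let $\gamma(m)$ be a nonconstant simple zero of $v_0+\sum_jm_jv_j$. If all ratios $v(\gamma)/w(\gamma)$ lie in a tower over $\mathbb C(m)$, then $\deg V\le4$.*

*Proof.* The ratios are functions of the single quantity $\gamma$. If they are algebraic in $m$, any two are algebraically dependent by the Jacobian criterion. So $e=\deg V$ is finite in both cases of Lemma 2.

The ratios are then the coordinates of a point of the generic hyperplane section of a curve of degree $e$. The field $\mathbb C(m)$ is purely transcendental over the function field of the space of hyperplanes, so the Galois group over $\mathbb C(m)$ is $\mathfrak S_e$. Applying Lemma 1 to a ratio that separates the $e$ points gives $e\le4$. ∎

**Lemma 4.** *Suppose $\deg V\le4$, and $V$ is closed under differentiation and contains $1$ and some $\psi(a-\cdot)$. Then $\phi$ is quartic.*

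*Proof.* The space $V$ has a basis of monomials $t^je^{\omega t}$, closed under lowering $j$. If some $j\ge1$ and some $\omega\ne0$ both occur, then $t$ and $e^{\omega t}$ are ratios. They are algebraically independent, which is excluded.

So either $V$ consists of the polynomials of degree at most $\deg V$, or it is spanned by pure exponentials. In the second case the frequencies are commensurable, again by algebraic dependence. Write them as $kb$, where the integers $k$ include $0$ and have greatest common divisor $1$. Then $\deg V=\max k-\min k$, which gives (3) with complex $b$.

Since $\psi$ is real and nonconstant, its frequencies are closed under conjugation, so $b$ is real or purely imaginary. The latter would make $\psi$ bounded. Changing the sign of $b$ preserves the form (3). ∎

#### 7.2.2 Moreau-Yosida divergences

*Proof of Proposition 1.* Let $\phi$ be quartic and put $L=\lambda$. Take $\xi$ and $f$ from the optimality theorem, and an optimal plan $\pi$ from $\mu$ to $\xi$. Then $f_i-f_j=Ld_{ij}$ whenever $\pi_{ij}>0$. An oriented spanning forest of these pairs gives $f_i=Lh_i-\gamma_c$ on each component $c$, and $\xi(c)=\mu(c)$ gives (4).

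Call the forest, together with the support of $\xi$, the *type*. For a fixed type, $\gamma_c$ is a simple root of (4). That equation has degree at most four in $\gamma_c$, or in $e^{-b\gamma_c}$ after clearing denominators. Also $\phi_+^*$ is elementary on $J$ and constant to its left. Each type therefore gives an analytic closed-form expression on an open set of data.

The divergence is continuous in the data, and everywhere equals one of these finitely many expressions. The sets of agreement are locally closed, so the union of their interiors is dense. This proves sufficiency.

Conversely, suppose there is a closed form. Choose a centre $x_0$ and five leaves at a small distance $\delta$ from it. Let all other distances be $3\delta/2$, and let $\nu$ be uniform. Put $f=-\gamma$ at the centre, $f=-\lambda\delta-\gamma$ at the leaves and $f=0$ elsewhere. Choose $\gamma$ so that $\xi=\nu\psi(f)$ has mass one. Then $|f|<\lambda\delta$, so all Lipschitz constraints are strict except on the five edges of the star. Obtain $\mu$ from $\xi$ by moving a little mass from each leaf to the centre. The optimality theorem shows that $\xi$ is the minimizer.

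This type persists for all nearby data, since the remaining inequalities are strict. Let $d_i$ be the distance from the centre to $x_i$, so that $d_0=0$. Then
$$\sum_{i=0}^5\nu_i\psi(-\lambda d_i-\gamma)=\sum_{i=0}^5\mu_i,\qquad\frac{\partial D_{\phi,\lambda,1}}{\partial d_i}=\lambda(\xi_i-\mu_i)\quad(1\le i\le5).$$
Hence all six values $\psi(-\lambda d_i-\gamma)$ lie in a tower, at a dense set of such data.

Vary $\mu_0,\nu_1,\dots,\nu_5$, letting a point outside the star absorb the changes in mass. By Lemma 3, the functions $1$ and $\psi(-\lambda d_i-\cdot)$ span a space of degree at most $4$. Taking limits, this holds for all $d_1,\dots,d_5$ near $\delta$. By $(*)$, the span $V$ of $1$ and all $\psi(a-\cdot)$ with $a$ near $-\lambda\delta$ has degree at most $4$. Differentiating in $a$ shows that $V$ is closed under differentiation. Lemma 4 finishes the proof. ∎

**Lemma 5.** *Let $\alpha\ne1$, and let $\xi\notin\{\mu,\nu\}$ be a minimizer of order $\alpha$. Then $\xi$ is the minimizer of order $1$ for an index $L>0$ satisfying (5).*

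*Proof.* For $\alpha=\infty$, take a Lagrange multiplier. It exists by Slater's condition and is positive since $\xi\neq\nu$.

For finite $\alpha$, put $L=\alpha\lambda W_1(\mu,\xi)^{\alpha-1}$. Along $(1-s)\xi+s\xi'$, bound $D_\phi$ and $W_1$ above by their chords. Minimality and differentiation at $s=0$ give
$$D_\phi(\xi'\Vert\nu)-D_\phi(\xi\Vert\nu)+L\big(W_1(\mu,\xi')-W_1(\mu,\xi)\big)\ge0.\qquad∎$$

*Proof of Proposition 2.* The functions $1,L,L^p$ span a space of finite degree only for rational $p$. If $p=m/q$ in lowest terms with $q>0$, the degree is $\max\{m,q,q-m\}$. Since $p\ge0$ or $p<-1$, this is at most $4$ exactly for the orders (6).

*Sufficiency.* Let $\psi(x)=1+Cx$. For a fixed type, (4) makes $\xi$ affine in $L$, and
$$W_1(\mu,\xi)=\langle\mu-\xi,h\rangle=a_0-a_1L,\qquad a_1=C\sum_c\sum_{i\in c,\ \xi_i>0}\nu_i(h_i-\bar h_c)^2.$$
Here $\bar h_c$ is the $\nu$-mean of $h$ over the indices of the inner sum. All coefficients are rational in the data. If $a_1=0$, then $\xi$ does not depend on $L$. Otherwise (5) is a nontrivial equation of degree at most four in $L^{1/q}$.

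Including the cases $\xi=\mu$ and $\xi=\nu$, the divergence is always one of finitely many expressions by radicals. The sets of agreement are semialgebraic, so their interiors have dense union.

*Necessity.* Suppose there is a closed form. By rescaling $d$, there is one for every $\lambda$. For $b\in[0,1]$, define the analytic germ $y_b$ at $0$ by
$$x=\phi'(1+y_b(x))-\phi'(1-by_b(x)),\qquad y_b(0)=0.$$
It is jointly analytic in $(b,x)$, and $y_b'(0)>0$.

Choose any $b_c,\eta_c,\delta_c\in(0,1)$ for $c=1,\dots,5$. Take five disjoint pairs $x_c,x_c'$ at distances $\delta_c$, with all other distances equal to $3$. Let $\nu(x_c)=b_c\nu(x_c')$. Let $\mu/\nu$ equal $1+\eta_c$ at $x_c$, equal $1-b_c\eta_c$ at $x_c'$, and equal $1$ at the unpaired points.

For small $L$, the minimizer $\xi$ of order $1$ is obtained from $\mu$ by replacing $\eta_c$ with $y_{b_c}(\delta_cL)$. Indeed, $f=\phi'(\xi/\nu)$ drops by exactly $L\delta_c$ across each pair, in the direction of transport. Since $|f|<L$, its other Lipschitz constraints are strict. Pair $c$ contributes
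$$w_c(L)=\delta_c\,\nu(x_c)\big(\eta_c-y_{b_c}(\delta_cL)\big)$$
to $W(L)=W_1(\mu,\xi)$. Note that $W(0)>0$ and $W'(0)<0$.

If $\alpha$ is finite, take $\lambda$ small. Every minimizer of order $\alpha$ is then close to $\nu$, so its index in Lemma 5 is small. That index must be the unique small root $L_0$ of $L=\alpha\lambda W(L)^{\alpha-1}$, which is a simple root of (5). If $\alpha=\infty$, take $\beta=W(L_0)$ with $L_0$ small.

This description persists for all nearby data, with perturbed functions $w_c$. The inequalities are strict and the root is simple. For finite $\alpha$ all minimizers stay close to the original one by compactness, and for $\alpha=\infty$ the Lagrange conditions are sufficient.

The envelope theorem now gives
$$\delta_c\,\frac{\partial D_{\phi,\lambda,\alpha}}{\partial\delta_c}=L\,w_c(L).$$
So the ratios of the $w_c(L)$ lie in a tower, at a dense set of nearby data. Multiply both $\mu$ and $\nu$ on pair $c$ by a variable $m_c$, letting an unpaired point absorb the changes. This multiplies $w_c$ by $m_c$, and (5) becomes
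$$\sum_cm_cw_c(L)-\kappa L^p=0.$$
By Lemma 3, the functions $L^p,w_1,\dots,w_5$ span a space of degree at most $4$. Taking limits, this holds for the original data. By analytic continuation it holds on $(0,L_0]$.

Apply $(*)$ to germs at $0^+$. The span $V$ of $L^p$ and all $\eta-y_b(\delta L)$, with $b,\eta,\delta\in(0,1)$, has degree at most $4$. It contains $1$ and all these dilates of $y_b$. As $V$ is finite-dimensional, a Vandermonde argument shows that $y_b$ is a polynomial whose monomials belong to $V$. In particular $1,L,L^p\in V$, which proves (6). The triples $1,L,L^j$ show that $\deg y_b\le4$, and this extends to $b\in[0,1]$ by continuity.

Finally,
$$y_0=\psi-1,\qquad\partial_by_b\big|_{b=0}=-\phi''(1)\,\psi'\,(\psi-1).$$
Both are polynomials of degree at most four. So $\psi$ is a polynomial of some degree $k$ with $2k-1\le4$. If $k=2$, write $\psi=A(x+B)^2+C$, where $AB>0$ because $\psi'(0)>0$. Direct elimination gives
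$$y_1(x)^2=\tfrac14A^2x^2(4B^2-x^2),$$
which is not the square of a polynomial. Hence $k=1$, and $\phi$ is a multiple of $(r-1)^2$. ∎

#### 7.2.3 The conjugate with fixed weights

Let $g$ be real analytic on $J$ with $g'>0$, and let $n\ge3$. Let $\gamma(f)$ be a germ solving $\sum_i\nu_ig(u_i)=0$, where $u_i=f_i-\gamma\in J$. Then
$$\partial_j\gamma=q_j:=\frac{\nu_jg'(u_j)}{\sum_i\nu_ig'(u_i)}.\tag{7}$$
Suppose a tower or $k$-tower contains all $g(u_i)$. For distinct $i,j,l$, the quotient of $\partial_j[g(u_i)]$ by $\partial_l[g(u_i)]$ is $q_j/q_l$. Since $\sum_jq_j=1$, the tower contains every $q_j$, and one more step adjoins $\gamma$. It also contains all $g^{(j)}(u_i)$, because $\partial_iu_i=1-q_i\ne0$.

**Lemma 6.** *Let $k\ge5$ and $n\ge2k+2$, and let $g',\dots,g^{(k+1)}$ be linearly independent. Then no $k$-tower contains all $g(u_i)$.*

*Proof.* Suppose one does.

*An algebraic model.* The tower has finite transcendence degree, so $g$ satisfies a polynomial differential equation. Choose one of minimal order, and then of minimal degree in the highest derivative. Its partial derivative in that variable gives a nonzero analytic function $S$ on $J$. For large $\ell>k$, the tuple
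$$h=(x,g,g',\dots,g^{(\ell)},1/S)$$
solves a polynomial system $h'=\mathcal P(h)$, which includes $x'=1$ and $(g^{(j)})'=g^{(j+1)}$ for $j<\ell$.

The manifold $\mathcal H=\{u\in J^n:\sum_i\nu_ig(u_i)=0\}$ is convex in the coordinates $g(u_i)$, hence connected. The Zariski closure $Z$ of the points $(h(u_i))_{i\le n}$, for $u\in\mathcal H$ with all $S(u_i)\neq0$, is therefore irreducible. Write $g_i^{(j)}$ for the corresponding ambient coordinates, and put $\sigma_j=\sum_i\nu_ig_i^{(j)}$.

*A degenerate point.* We claim that some $z^*\in Z$ satisfies
$$\sigma_0=\dots=\sigma_{k-1}=0,\qquad\sigma_k=1,\qquad\operatorname{rank}\big(g_i^{(j)}\big)_{i\le n,\ 1\le j\le k+1}=k+1.\tag{8}$$
Split the indices into two blocks of size at least $k+1$, and choose a maximal minor in each. By linear independence, neither minor vanishes on an open subset of $J^{k+1}$. The projections of $\mathcal H$ to $k+1$ coordinates are open maps. So both minors and all $S(u_i)$ are nonzero at some $u^0\in\mathcal H$.

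Within each block, vary $u$ near $u^0$ while keeping that block's contribution to $\sigma_0$ fixed. Let $Z_1,Z_2$ be the Zariski closures of the resulting values of $h$. Then $Z_1\times Z_2\subset Z$.

On the part of $Z_a$ where its minor is nonzero, the block's contribution to $(\sigma_1,\dots,\sigma_k)$ has a constructible image. By the implicit function theorem this image contains an open subset of $\mathbb R^k$. It therefore contains a nonempty Zariski open set $O_a\subset\mathbb C^k$. The sets $O_1$ and $(0,\dots,0,1)-O_2$ intersect, which proves the claim.

*A second solution.* Choose a countable field $F\subset\mathbb C$ containing the $\nu_i$ and the coefficients of $\mathcal P$, such that $\gamma$ and all $h(u_i)$ lie in a $k$-tower over $F(f)$. Only finitely many constants are needed for this. By Baire's theorem, there are points $z\in Z$ arbitrarily close to $z^*$ such that every polynomial over $F$ vanishing at $z$ vanishes on $Z$.

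Let $\tilde h_i$ solve $h'=\mathcal P(h)$ through $z_i$, parametrized by its first coordinate, and let $\tilde g_i$ be its second coordinate. Put $\tilde{\mathcal H}=\{u:\sum_i\nu_i\tilde g_i(u_i)=0\}$. Apply the implicit function theorem at $z^*$ with $z$ as a parameter, using the rank condition. For $z$ close to $z^*$ and within a suitable polydisc, $\tilde{\mathcal H}$ is a connected complex manifold through the initial point. It contains a point $u^*$ whose image under $\tilde h$ satisfies (8).

The vector fields $\nu_jg'(u_j)\partial_{u_i}-\nu_ig'(u_i)\partial_{u_j}$ are tangent to $\mathcal H$. Through $\mathcal P$ they become polynomial vector fields preserving the ideal of $Z$. Their counterparts span the tangent spaces of $\tilde{\mathcal H}$. A polynomial in that ideal thus vanishes on $\tilde h(\tilde{\mathcal H})$ to infinite order at $z$, hence identically. By the choice of $z$, exactly the same polynomials over $F$ vanish on $h(\mathcal H)$ and on $\tilde h(\tilde{\mathcal H})$.

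*Its Galois group.* At $f=u^*$, the function $\sum_i\nu_i\tilde g_i(f_i-t)$ has a zero of order $k$ at $t=0$. Weierstrass preparation writes it as a unit times
$$t^k+c_{k-1}(f)t^{k-1}+\dots+c_0(f).$$
The differentials of the $c_j$ at $u^*$ are related to those of the first $k$ Taylor coefficients by an invertible triangular matrix. By (8), they are independent.

So in a small ball $B$ around $u^*$, every permutation of the $k$ roots is realized by a loop avoiding the discriminant. The Galois group over the field $\mathcal M(B)$ of meromorphic functions is therefore $\mathfrak S_k$. Let $\tilde\gamma$ be the germ of a simple root at a point of $B$, and put $\tilde u_i=f_i-\tilde\gamma$.

*Transfer.* The maps $f\mapsto(\gamma,u)$ and $f\mapsto(\tilde\gamma,\tilde u)$ are local isomorphisms into $\mathbb R\times\mathcal H$ and $\mathbb C\times\tilde{\mathcal H}$. Since the polynomial relations agree, we get an isomorphism
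$$F\big(\gamma,h(u_1),\dots,h(u_n)\big)\cong F\big(\tilde\gamma,\tilde h_1(\tilde u_1),\dots,\tilde h_n(\tilde u_n)\big).$$
It fixes each $f_i=u_i+\gamma$. It commutes with the derivations, since on both sides they are given by (7) and $\mathcal P$.

Along this isomorphism, embed the $k$-tower and the field of germs containing $\tilde\gamma$ in a common differential field. Adjoining the generators of the tower to $\mathcal M(B)$ gives a $k$-tower containing $\tilde\gamma$. This contradicts Lemma 1. ∎

**Lemma 7.** *Suppose $n\ge12$ and a tower contains all $g(u_i)$. Then $g$ is an exponential polynomial, and the span $V$ of the functions $g(a-\cdot)$ has degree at most $4$.*

*Proof.* By Lemma 6 with $k=5$, the derivatives of $g$ of positive order span a space of dimension at most five. Thus $g$ is an exponential polynomial, and the affine hull $A$ of the functions $g(a-\cdot)$ has dimension at most five. The map
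$$M(f)=\sum_i\nu_ig(f_i-\cdot)\in A$$
is generically a submersion, already as a function of any five coordinates.

Let $\omega_1,\dots,\omega_r$ be a basis of the group generated by the frequencies of $g$, and put $K_0=\mathbb C(f_i,e^{\omega_jf_i})$. This field contains the coordinates of $M$ and has transcendence degree $n+nr$. After adjoining exponentials, all $v(\gamma)$ with $v\in V$ lie in a tower over $K_0$.

*The degree is finite.* Otherwise the ratios of $V$ generate a field containing either $e^{\omega t}$ and $e^{\omega't}$ with $\omega,\omega'$ independent over $\mathbb Q$, or $t$ and $e^{\omega t}$ with $\omega\ne0$. By Lemma 2, their values at $\gamma$ are algebraic over $K_0$. The germ $\gamma$ is not affine, since (7) would then force $g$ to be affine.

In the first case, apply Ax's theorem to the $\omega_jf_i$ together with $\omega\gamma$ and $\omega'\gamma$. It gives transcendence degree at least $nr+2+n$ for a field algebraic over $K_0(\gamma)$. In the second case, use the $\omega_jf_i$ and $\omega\gamma$. This gives at least $nr+1+n$ for a field algebraic over $K_0$. Both are impossible, so $e=\deg V<\infty$.

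*The degree is at most four.* Fix $f_6,\dots,f_n$ and write $M=M_1(f_1,\dots,f_5)+c$. The map $M_1$ has Zariski dense image in an affine space $A_1$ parallel to $A$. The available values of $c$ are also Zariski dense in an affine space parallel to $A$.

Let $K_1$ be defined like $K_0$ using only $i\le5$, and let $K'$ be the algebraic closure of $\mathbb C(A_1)$ in $K_1$. This is a finite extension, unramified outside a hypersurface $\Delta'$ independent of $c$.

Let $N_c$ be the splitting field of the section of the curve of $V$ by the hyperplane $v+c$, for generic $v\in A_1$. Since $A$ is either $V$ or an affine chart of its projectivization, $N_c$ has group $\mathfrak S_e$ over $\mathbb C(A_1)$. It is unramified outside $\Delta-c$, for a fixed hypersurface $\Delta\subset A$.

No hypersurface is invariant under all translations, so we can choose $c$ such that $\Delta-c$ and $\Delta'$ share no component. Then $N_c\cap K'$ is unramified outside a set of codimension at least two. The complement of such a set in affine space is simply connected. Hence $N_c\cap K_1=\mathbb C(A_1)$, and the group over $K_1$ is still $\mathfrak S_e$. The restricted tower contains the coordinates of one point of the section, so Lemma 1 gives $e\le4$. ∎

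*Proof of Propositions 3 and 4.* If $\phi$ is quartic, then (2) is solved as in Proposition 1, with a single cluster.

Conversely, near $f=0$ all $u_i$ lie in $J$, and $\partial_iD_\phi^*=\nu_i\psi(u_i)$. A tower or $k$-tower containing the conjugate therefore contains all $g(u_i)$ for $g=\psi-1$. Lemma 6 now gives Proposition 4.

For Proposition 3, Lemma 7 shows that the space $V$ associated with $\psi-1$ has degree at most $4$. It is closed under differentiation. If $\inf J=-\infty$, then $g(a-\cdot)\to-1$ as $a\to-\infty$. So $1\in V$, and Lemma 4 applies.

If $\inf J>-\infty$, take $f_1,\dots,f_{n-1}$ near $0$ and $f_n$ very negative. The last term of the equation in (2) vanishes, leaving
$$\sum_{i<n}\nu_i\big(\psi(u_i)-C\big)=0,\qquad C=\frac1{1-\nu_n}.$$
Since $n-1\ge12$, Lemma 7 also applies to $\psi-C$, with renormalized weights. At least one of the exponential polynomials $\psi-1$ and $\psi-C$ has a nonzero polynomial part. Its space $V$ contains $1$, and Lemma 4 shows that $\phi$ is quartic. ∎
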